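# ADAPTIVE WAVELET GALERKIN METHODS FOR OBSTACLE PROBLEMS CAN LOSE HALF OF THE BEST N-TERM RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem with zero obstacle in $H^1_0((0,1)^n)$, discretized by isotropic spline wavelets of any order. For $n\ge3$ and every $s>0$ we construct a right-hand side in $H^{-1}$ whose solution has best $N$-term rate $s$, while no choice of index sets gives the Galerkin solutions a rate above $s/2$. The exponent is sharp among solutions in $H^{1+\delta}$, $\delta>0$. To prove this, we show that nonnegative functions of this regularity are approximated by nonnegative $N$-term sums at the unconstrained rate, up to logarithms, in every dimension. For such solutions, Galerkin approximation on suitable index sets loses at most a logarithmic factor if $n=1$. If $n=2$ and $s>1/2$, its worst-case exponent lies between $s/2$ and $s/2+1/4$. Without the Sobolev assumption, and for wavelets with mean zero, nonnegative approximation can be arbitrarily slow in every dimension.

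*2020 Mathematics Subject Classification.* 65T60, 65K15, 41A29, 41A46.

*Key words and phrases.* Wavelets, variational inequalities, lower bounds, nonnegative approximation.

## 1. Introduction

Adaptive wavelet methods are measured against the best $N$-term approximation of the solution [6, 7]. For elliptic equations, Céa's lemma shows that a Galerkin solution on a good index set attains this benchmark, whatever the right-hand side is. For variational inequalities one has instead the estimate of Falk [9], which in general involves the square root of the approximation error.

Rometsch and Urban [14] propose adaptive wavelet methods for variational inequalities with the same benchmark. Their scheme **EVISOLVE** ends with a coarsening step, which may leave the constraint set. They restore admissibility by applying a Galerkin solver on the active index set [14, Remark 6.8], and their simplified scheme is built on such solves. In [14, Section 5.1] they note that Falk's estimate predicts only half of the rate for general data. That estimate is an upper bound. It leaves open whether the loss really occurs for the obstacle problem, and whether a better index set avoids it.

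In this paper, we show that the loss occurs and that no index set avoids it. We work with the zero obstacle on $(0,1)^n$ and with isotropic spline wavelets. Suppose that the solution has $N$-term rate $s$ and belongs to $H^{1+\delta}$ for some $\delta>0$. Consider the best rate of Galerkin solutions over all choices of index sets, in the worst case over right-hand sides in $H^{-1}$. Up to logarithms, we prove the following.

- For $n\ge3$ this rate is exactly $s/2$.
- For $n=2$ and $s>1/2$ it lies between $s/2$ and $s/2+1/4$.
- For $n=1$, the dimension of all experiments in [14], the rate $s$ is retained.

The lower bounds hold for infinitely many $N$, and for all index sets of size at most $N$. For $n\ge3$ a smaller algebraic loss persists for right-hand sides of any finite smoothness, provided $s$ and the spline order are large enough.

The upper bounds for $n\ge2$ rest on a result of independent interest: under the same Sobolev assumption, nonnegative $N$-term sums achieve the rate $s$ up to logarithms. So good admissible approximations exist in our examples, but the Galerkin method does not select them. If the wavelets have mean zero, the Sobolev assumption cannot be dropped, even for $n=1$.

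Let us describe the closest earlier work. Christof and Meyer [4] give counterexamples to second order $L_p$ estimates for finite element solutions of obstacle problems. Carstensen and Hu [3] prove optimality of an adaptive linear finite element method for affine obstacles, against a benchmark that involves the data as well as the solution. Kirby and Shapero [10] obtain a Céa lemma for discrete variational inequalities when the exact solution solves an equation. Nonnegative approximation from a given spline or finite element space is studied in [2, 10], limitations of positive linear operators in [12], and shape preserving univariate free-knot splines in [11]. We know of no earlier proof that half of the rate can be lost on all index sets, nor of a multivariate $N$-term result like Theorem 5.2.

Two classical ideas enter the proofs. Our examples use many holes of small capacity, as in the homogenization theory of Cioranescu and Murat [5]. The upper bound adapts Vitushkin's way of counting the cubes that meet a set through the connected components of its sections, see [16].

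Sections 2 and 3 fix the setting. Section 4 contains the lower bounds and Section 5 the upper bounds. Section 6 deals with the Sobolev assumption, and Section 7 lists what remains open. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of levels, index sets and their sizes, and $A\sim B$ if $A\lesssim B\lesssim A$.

## 2. The Obstacle Problem

Let $\Omega=(0,1)^n$, $V=H^1_0(\Omega)$ and $\mathcal K=\{v\in V: v\ge0\}$. For fixed $\beta\ge0$ put
$$a(v,w)=\langle Av,w\rangle=\int_\Omega(\nabla v\cdot\nabla w+\beta vw),\qquad \|v\|=a(v,v)^{1/2}.$$
Given $f\in V^*$, there is a unique $u\in\mathcal K$ with
$$a(u,v-u)\ge\langle f,v-u\rangle\qquad\forall v\in\mathcal K. \tag{2.1}$$
In terms of the residual $\mu=Au-f$, this is equivalent to
$$u\in\mathcal K,\qquad \langle\mu,v\rangle\ge0\quad\forall v\in\mathcal K,\qquad\langle\mu,u\rangle=0. \tag{2.2}$$

Let $V_\Lambda\subset V$ be a finite-dimensional subspace and $\mathcal K_\Lambda=\mathcal K\cap V_\Lambda$. The *Galerkin solution* $u_\Lambda\in\mathcal K_\Lambda$ solves (2.1) with $\mathcal K_\Lambda$ in place of $\mathcal K$. Thus $a(u_\Lambda-u,v-u_\Lambda)+\langle\mu,v-u_\Lambda\rangle\ge0$ for $v\in\mathcal K_\Lambda$, which gives
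$$\|u-u_\Lambda\|^2+\langle\mu,u_\Lambda\rangle\le\|u-u_\Lambda\|\,\|u-v\|+\langle\mu,v\rangle\qquad\forall v\in\mathcal K_\Lambda. \tag{2.3}$$
Both terms on the left are nonnegative. Keeping the first yields Falk's estimate
$$\|u-u_\Lambda\|^2\le\|u-v\|^2+2\langle\mu,v\rangle\le\|u-v\|^2+2\|\mu\|_{V^*}\|u-v\|. \tag{2.4}$$
Our lower bounds come from keeping the second.

## 3. Wavelet Discretization

### 3.1. Splines

Fix an order $d\ge2$ and a coarsest level $j_0\ge1$. Let $\mathcal D_j$ be the set of closed dyadic cubes $Q\subset\overline\Omega$ of side $\ell(Q)=2^{-j}$. Let $S_j$ be the space of tensor product splines of order $d$ on $\mathcal D_j$, with simple interior knots, that vanish on $\partial\Omega$. Its basis consists of the usual B-splines with $d$-fold boundary knots, with the first and last one omitted in each variable.

We use the following standard facts [15]. B-splines are nonnegative and refine with nonnegative coefficients. Together with the omitted ones they sum to one. Call a function *active* on $Q$ if it does not vanish identically there. For $v\in S_j$, the coefficient of a B-spline active on $Q\in\mathcal D_j$ is $\lesssim\|v\|_{L_\infty(Q)}$ in modulus.

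To handle the boundary, put $\omega(x)=\prod_i x_i(1-x_i)$ and $\omega_Q=\max_Q\omega$. For $v\in S_j$ and $Q\in\mathcal D_j$,
$$|v/\omega|+2^{-j}|\nabla(v/\omega)|\lesssim\omega_Q^{-1}\|v\|_{L_\infty(Q)}\qquad\text{on }Q. \tag{3.1}$$
Indeed, each linear factor of $\omega$ either vanishes on a face of $Q$, and then divides $v|_Q$, or varies by at most a factor 2 on $Q$.

Let $\chi_Q\in S_j\cap\mathcal K$ be the sum of the basis B-splines active on $Q\in\mathcal D_j$. The first omitted univariate B-spline is $(1-2^jx)_+^{d-1}$, and the last is its reflection. Hence
$$\omega\lesssim\omega_Q\chi_Q\quad\text{on }Q,\qquad\|\chi_Q\|\lesssim\ell(Q)^{n/2-1}. \tag{3.2}$$

### 3.2. Wavelets

Let $\Psi=\{\psi_\lambda\}$ be a wavelet basis with levels $|\lambda|\ge j_0$. Throughout, we assume:

**(W.1)** The set $\{\psi_\lambda:|\lambda|\le j\}$ is a basis of $S_j$ for each $j\ge j_0$. Moreover, $\Psi$ is a Riesz basis of $V$, and $\{2^{|\lambda|}\psi_\lambda\}$ is a Riesz basis of $L_2(\Omega)$.

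**(W.2)** Both $\psi_\lambda$ and its dual function in $L_2(\Omega)$ are supported in a closed cube $R_\lambda$ of side $\lesssim2^{-|\lambda|}$. Each $Q\in\mathcal D_j$ meets boundedly many $R_\lambda$ with $|\lambda|=j$.

These are the usual properties of isotropic tensor products of biorthogonal spline wavelets on the interval, see [8, 13]. Vanishing moments are assumed only where stated.

We have $\|\psi_\lambda\|_{L_\infty}\lesssim2^{|\lambda|(n/2-1)}$. For $v=\sum v_\lambda\psi_\lambda$, let $P_jv$ be the partial sum over $|\lambda|\le j$. For $0<\delta<1/2$, the standard direct and inverse estimates read
$$\|v-P_jv\|\lesssim2^{-\delta j}\|v\|_{H^{1+\delta}}\quad(v\in V\cap H^{1+\delta}),\qquad\|v\|_{H^{1+\delta}}\lesssim2^{\delta j}\|v\|\quad(v\in S_j). \tag{3.3}$$

### 3.3. Best N-term approximation

With $V_\Lambda=\operatorname{span}\{\psi_\lambda:\lambda\in\Lambda\}$, we compare
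$$\sigma_N(u)=\inf_{\#\Lambda\le N}\operatorname{dist}(u,V_\Lambda),\qquad\sigma_N^+(u)=\inf_{\#\Lambda\le N}\operatorname{dist}(u,\mathcal K_\Lambda),\qquad\gamma_N(f)=\inf_{\#\Lambda\le N}\|u-u_\Lambda\|.$$
Clearly $\sigma_N\le\sigma_N^+\le\gamma_N$. The index sets are arbitrary and need not be trees.

For $s>0$ put $1/\tau=s+1/2$, and write $u\in\mathcal A^s$ if $\sigma_N(u)\lesssim N^{-s}$. It is well known [6, 7] that this is equivalent to the first, and implies the second, of the estimates
$$\#\{\lambda:|u_\lambda|>y\}\lesssim y^{-\tau},\qquad\sum_{|u_\lambda|\le y}u_\lambda^2\lesssim y^{2-\tau}\qquad(y>0). \tag{3.4}$$
In particular, $u\in\mathcal A^s$ if $\|u\|_{\ell_\tau}:=(\sum|u_\lambda|^\tau)^{1/\tau}$ is finite.

**Lemma 3.1.** *Let $z\in S_j$ be a combination of $M$ B-splines. On each level $i\le j$, it has $O(M)$ nonzero wavelet coefficients, with $\ell_2$-norm $\lesssim2^i\|z\|_{L_2}$. Moreover, $\|z\|_{\ell_\tau}\lesssim M^s2^j\|z\|_{L_2}$.*

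*Proof.* The count follows from (W.2) and the $\ell_2$ bound from (W.1). Apply Hölder's inequality on each level and sum the $\tau$-th powers over $i\le j$. □

## 4. Lower Bounds for Arbitrary Index Sets

We take a low bump and pierce it with $M$ tiny holes, on which the residual is concentrated. The holes are nearly invisible in the energy norm, so the bump alone is a good approximation. A Galerkin solution with far fewer than $M$ wavelets cannot resolve the holes, and the residual then pushes it away from the whole bump.

### 4.1. A single scale

In this section $n\ge2$, and
$$s/2\le\rho<s\quad\text{if }n\ge3,\qquad\qquad s>1/2,\quad\rho=s/2+1/4\quad\text{if }n=2. \tag{4.1}$$
For $n\ge3$, a *base cube* is a dyadic cube of level at least $j_0$ that is disjoint from $\partial\Omega$. For $n=2$, it is one that has a side on $\{x_2=0\}$ and meets no other side of $\Omega$.

**Lemma 4.1.** *Assume (4.1). There is $\delta=\delta(n,s,\rho)>0$, and for every base cube $D$ there are constants $0<c_D\le1\le C_D$, with the following property. For arbitrarily large $M$, put*
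$$\alpha=M^{-\rho}\quad(n\ge3),\qquad\alpha=M^{1/2-\rho}\quad(n=2).$$
*Then there are a finite wavelet sum $w\in\mathcal K$ supported in $\operatorname{supp}\chi_D$ and a smooth function $\nu\ge0$ supported in $D$ such that $\nu w=0$ and:*

*(a) $\|w\|_{\ell_\tau}+\|w\|_{H^{1+\delta}}+\|\nu\|_{V^*}\le C_D$ and $\|w\|\le C_D\alpha$.*

*(b) If $\#\Lambda\le c_DM$, $v\in\mathcal K_\Lambda$ and $\|v-w\|_{H^1(D)}\le c_DM^{-\rho}$, then $\int\nu v\ge c_D\,\alpha M^{-\rho}$.*

Note that $M^{-\rho}\le\alpha$, and that $\alpha\to0$ as $M\to\infty$.

*Proof.* Constants in this proof may depend on $D$.

*Construction.* Let $H$ be a small dyadic number. For $n\ge3$, let $\mathcal T$ consist of all dyadic cubes of side $H$ in $D$. For $n=2$, take only those with a side on $\{x_2=0\}$. Put $M=\#\mathcal T$, so that $M\sim H^{-n}$ and $M\sim H^{-1}$, respectively. Choose a dyadic number $r$ and define $\theta$ by
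$$r\sim M^{-(1+2s-2\rho)/(n-2)},\qquad\theta=M^{1/2}r^{n/2-1}\qquad(n\ge3),$$
$$r\sim M^{-(1+s-\rho)},\qquad\theta=M^{1/2}r\qquad(n=2).$$
By (4.1), in both cases, as $M\to\infty$,
$$r/H\to0,\qquad\theta\to0,\qquad\alpha\theta\sim M^{-s},\qquad M^{-\rho}/\theta\lesssim1. \tag{4.2}$$

For $T\in\mathcal T$, let the *hole* $Q_T\subset T$ be the dyadic cube of side $r$ at the corner of $T$ with the smallest coordinates. Expand $b=\chi_D$ in B-splines of mesh size $r$; all coefficients are nonnegative. Let $z$ be the sum of the terms that are active on some hole, and put
$$w=\alpha(b-z).$$
Then $0\le w\le\alpha b$, and $w$ vanishes on every hole.

Fix a smooth probability density with compact support in $(0,1)^n$. Let $p_T$ be the probability density obtained by rescaling it to $Q_T$, and put
$$\nu=M^{-\rho-1}\sum_Tp_T\quad(n\ge3),\qquad\nu=M^{-\rho-1}r^{-1}\sum_Tp_T\quad(n=2).$$

*Proof of (a).* The function $z$ has $O(M)$ B-spline coefficients. They are $O(1)$ for $n\ge3$. For $n=2$ they are $O(r)$, since $b\lesssim x_2$. Together with Lemma 3.1, this gives
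$$\|z\|_{L_2}\lesssim r\theta,\qquad\|z\|\lesssim\theta,\qquad\|z\|_{\ell_\tau}\lesssim M^s\theta.$$
By (4.2), $\|w\|\lesssim\alpha$ and $\|w\|_{\ell_\tau}\lesssim1$. By (3.3), $\|w\|_{H^{1+\delta}}\lesssim\alpha r^{-\delta}$. This is bounded for small $\delta=\delta(n,s,\rho)$, because $\alpha$ and $r$ are comparable to fixed negative powers of $M$.

Let $v\in V$. For $n\ge3$, Hölder's inequality and the Sobolev–Poincaré inequality on $T$, with exponent $2n/(n-2)$, give
$$\Big|\int p_Tv\Big|\le|T|^{-1}\int_T|v|+Cr^{1-n/2}\|\nabla v\|_{L_2(T)}.$$
For $n=2$, the function $v$ vanishes on a side of $Q_T$, so
$$\Big|\int p_Tv\Big|\lesssim r^{-1}\|v\|_{L_2(Q_T)}\lesssim\|\nabla v\|_{L_2(Q_T)}.$$
Summing over $T$, we get $\|\nu\|_{V^*}\lesssim M^{-\rho}(1+\theta^{-1})\lesssim1$ in both cases.

*Proof of (b).* A wavelet with $2^{-|\lambda|}\ge H$ is a polynomial on each $T$. A finer one is active on boundedly many $T$. So if $c_D$ is small, $e=v/\alpha-b$ is a polynomial of degree less than $d$ in each variable on at least $M/2$ cubes $T$. Since $\alpha\|z\|\lesssim M^{-s}=o(M^{-\rho})$, for large $M$ we have
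$$\|e\|_{H^1(D)}\le2c_DM^{-\rho}/\alpha .$$

Let $n\ge3$. The right-hand side is $2c_D$. Hence $\|e\|_{L_2(T)}\lesssim c_DM^{-1/2}\sim c_DH^{n/2}$ on at least $M/4$ of those cubes. On them, $|e|\lesssim c_D$ by equivalence of norms for polynomials. As $b=1$ on $D$, we get $v\ge\alpha/2$ there if $c_D$ is small.

Let $n=2$. The right-hand side is $2c_DM^{-1/2}$. Hence $\|\nabla e\|_{L_2(T)}\lesssim c_DM^{-1}\sim c_DH$ on at least $M/4$ of those cubes. On them, $|\nabla e|\lesssim c_D$ and so $|e|\lesssim c_Dx_2$. As $b\gtrsim x_2$ on $D$, we get $v\gtrsim\alpha x_2$ there if $c_D$ is small, and thus $\int p_Tv\gtrsim\alpha r$.

The other cubes contribute nonnegatively, since $v\ge0$. In both cases $\int\nu v\gtrsim\alpha M^{-\rho}$, and (b) follows after decreasing $c_D$. □

### 4.2. Loss of half of the rate

We now combine infinitely many scales in one right-hand side.

**Theorem 4.2.** *Let $n\ge3$, $s>0$ and $\rho=s/2$, or let $n=2$, $s>1/2$ and $\rho=s/2+1/4$. Let $\xi_N>0$ tend to zero arbitrarily slowly. Then there is $f\in V^*$ whose solution $u$ belongs to $\mathcal A^s\cap H^{1+\delta}(\Omega)$ for some $\delta>0$, and*
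$$\gamma_N(f)\ge\xi_NN^{-\rho}\qquad\text{for infinitely many }N. \tag{4.3}$$

*Proof.* The argument works for every $\rho$ in (4.1). Fix base cubes $D_1,D_2,\dots$ such that the $\chi_{D_k}$ have pairwise disjoint supports. Let $c_k,C_k$ be their constants from Lemma 4.1, and put $\varepsilon_k=2^{-k}/C_k$. For numbers $M_k$ to be chosen, let $\alpha_k,w_k,\nu_k$ be given by that lemma. Define
$$u=\sum_{k\ge1}\varepsilon_kw_k,\qquad\mu=\sum_{k\ge1}\varepsilon_k\nu_k,\qquad f=Au-\mu.$$
By (a), the first series converges in $\ell_\tau$ and in $H^{1+\delta}$, and the second in $V^*$. Since $\nu_kw_i=0$ for all $i,k$, (2.2) holds. Thus $u$ solves (2.1).

We choose the $M_k$ inductively. The function $u^{(k)}=\sum_{i<k}\varepsilon_iw_i$ is a finite wavelet sum and is fixed before $M_k$ is chosen. By the Riesz basis property, there is $\zeta_k>0$ such that
$$\operatorname{dist}(u^{(k)},V_\Lambda)<\zeta_k\quad\Longrightarrow\quad u^{(k)}\in V_\Lambda. \tag{4.4}$$
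Take $M_k$ so large that $2\alpha_k<\zeta_k$, the $\alpha_k$ decrease, and the numbers $N_k=\lfloor c_kM_k\rfloor\ge1$ increase strictly. Then
$$\|u-u^{(k)}\|\le\sum_{i\ge k}2^{-i}\alpha_i\le\alpha_k.$$

Let $\#\Lambda\le N_k$ and $E=\|u-u_\Lambda\|$. Fix $C_P\ge1$ with $\|\cdot\|_{H^1(\Omega)}\le C_P\|\cdot\|$ on $V$, and suppose that
$$E\le C_P^{-1}\varepsilon_kc_kM_k^{-\rho}. \tag{4.5}$$
Since $u=\varepsilon_kw_k$ on $D_k$, part (b) applies to $u_\Lambda/\varepsilon_k$ and yields
$$\langle\mu,u_\Lambda\rangle\ge\varepsilon_k^2c_k\alpha_kM_k^{-\rho}.$$
Also $E\le\alpha_k$, so $\|u_\Lambda-u^{(k)}\|\le2\alpha_k$, and $u^{(k)}\in\mathcal K_\Lambda$ by (4.4). We may therefore take $v=u^{(k)}$ in (2.3). As $\langle\mu,u^{(k)}\rangle=0$, this gives
$$\langle\mu,u_\Lambda\rangle\le E\alpha_k.$$
Hence $E\ge\varepsilon_k^2c_kM_k^{-\rho}$.

Whether or not (4.5) holds, we conclude that $E\ge c_k'N_k^{-\rho}$, where $c_k'>0$ is independent of $\Lambda$ and of all the $M_i$. We finally require $M_k$ to be so large that $\xi_{N_k}\le c_k'$. □

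### 4.3. More regular data

An algebraic loss remains when the residual is compressible, and even when $f$ has many bounded derivatives.

**Theorem 4.3.** *Let $n\ge3$. The conclusion of Theorem 4.2 also holds in each of the following situations, in which $\rho<s$.*

*(i) The wavelets with $|\lambda|>j_0$ are orthogonal to polynomials of degree less than $\tilde d$, and*
$$0<t<\min\{s,(\tilde d+1)/n\},\qquad\rho=(s+t)/2.$$
*In addition, the sequence $(\langle\mu,\psi_\lambda\rangle)_\lambda$ has $N$-term rate $t$ in $\ell_2$.*

*(ii) The integer $q\ge0$ satisfies $d\ge q+3$ and $s>(q+2)/(n-2)$, and*
$$\rho=\frac{2s(n+q)+q+2}{3n+2q-2}.$$
*In addition, $f\in W^{q,\infty}(\Omega)$.*

*Proof.* In both cases (4.1) holds. It suffices to bound the relevant norms of $w$ and $\nu$ in Lemma 4.1 independently of $M$, and to include these bounds in $C_D$.

(i) Put $1/\tau'=t+1/2$ and $B=M^{-\rho-1}r^{1-n/2}$, so that $B\sim M^{-1/\tau'}$. Up to constants, the nonzero coefficients $\int\nu\psi_\lambda$ with $2^{-|\lambda|}=\ell$ satisfy the following bounds. The first row uses the vanishing moments.

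| Range | Number | Size | $\ell_{\tau'}$-norm |
|---|---|---|---|
| $\ell\le r$ | $M(r/\ell)^n$ | $B(\ell/r)^{\tilde d+1+n/2}$ | $(\ell/r)^{\tilde d+1-nt}$ |
| $r\le\ell\le H$ | $M$ | $B(r/\ell)^{n/2-1}$ | $(r/\ell)^{n/2-1}$ |
| $H\le\ell$ | $\ell^{-n}$ | $M^{-\rho}\ell^{1+n/2}$ | $M^{t-\rho}\ell$ |

Since $t<\rho$, summing three geometric series bounds the full sequence in $\ell_{\tau'}$.

(ii) Here $r\sim M^{-(2s+3)/(3n+2q-2)}$, and therefore $\alpha=M^{-\rho}\sim Mr^{n+q}$. Since $d\ge q+3$, the splines belong to $W^{q+2,\infty}$. Thus
$$\|\nu\|_{W^{q,\infty}}\lesssim M^{-\rho-1}r^{-n-q}\lesssim1,\qquad\|w\|_{W^{q+2,\infty}}\lesssim\alpha r^{-q-2}\sim\theta^2\lesssim1.\qquad\square$$

**Remark 4.4.** The bound (4.3) applies to every algorithm whose output is a Galerkin solution, however the index set is found. This includes the correction in [14, Remark 6.8] and the scheme **S-ADWAV-EVISOLVE** of [14], when their inner solver is run to convergence on $\mathcal K_\Lambda$. It says nothing about the uncorrected output of **EVISOLVE**.

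**Remark 4.5.** The same lower bounds hold for conforming finite elements of degree less than $d$ in each variable, on arbitrary partitions of $\Omega$ into at most $N$ dyadic cubes. Only two properties of the trial spaces were used. First, their elements are polynomials on all but $O(N)$ cubes of $\mathcal T$, which is clear here. Second, (4.4) holds. This is true because $u^{(k)}$ fails to be such a polynomial on only finitely many dyadic cubes, and on each of them it has positive distance from these polynomials.

## 5. Admissible N-Term Approximation

To obtain an upper bound from (2.4), we must estimate $\sigma_N^+$. Thresholding produces a function that may be negative, and a small error in $H^1$ does not control its minimum. We cover the set where it is negative by few cubes and add B-splines on these.

### 5.1. A covering lemma

A *flat* is a translate of a coordinate subspace of $\mathbb R^n$, of any dimension $0,\dots,n$.

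**Lemma 5.1.** *Let $F\subset\overline\Omega$, let $h\le1$ be dyadic, and let $Z\ge1$. Let $\mathcal B$ and $\mathcal S$ be finite families of dyadic cubes of side $>h$ and $\le h$, respectively. Assume that $\mathcal S$ covers $F$, and that for every flat $L$ the set $F\cap L$ has at most $Z\cdot\#\{Q\in\mathcal B:Q\cap L\ne\emptyset\}$ connected components. Then for every $\kappa\in\mathbb R$, the number of dyadic cubes of side $h$ that meet $F$ is at most*
$$C(n)\,Z\sum_{Q\in\mathcal B\cup\mathcal S}(\ell(Q)/h)^\kappa.$$

*Proof.* Shift the grid $h\mathbb Z^n$ by a uniformly distributed vector in $[0,h)^n$. For each closed cell that meets $F$, select a closed face of least dimension that meets $F$, where the cell itself counts as a face. A face is selected at most $2^n$ times. We count the selected faces of each codimension $m$.

Let $m\ge\kappa$. Each selected face meets a cube of $\mathcal S$. A cube of side $\ell\le h$ meets on average $\lesssim(\ell/h)^m\le(\ell/h)^\kappa$ faces of codimension $m$.

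Let $m<\kappa$. The relative boundary of a selected face is disjoint from $F$. So its relative interior contains a whole component of $F\cap L$, where $L$ is its affine hull. Distinct faces in $L$ contain distinct components. A cube of side $\ell>h$ meets $\lesssim(\ell/h)^m\le(\ell/h)^\kappa$ flats of the grid of codimension $m$. By assumption, the number of selected faces is therefore $\lesssim Z\sum_{Q\in\mathcal B}(\ell(Q)/h)^\kappa$.

Thus for some shift the asserted bound holds for the shifted cells. Each of them meets at most $3^n$ dyadic cubes of side $h$. □

We combine this with a classical fact, see [1, 16].

**(SA)** A subset of $\mathbb R^n$ defined by at most $k$ polynomial equations and strict or nonstrict inequalities, all of degree at most $p$, has at most $C(n,k,p)$ connected components.

### 5.2. Nonnegativity costs at most logarithms

**Theorem 5.2.** *Let $n\ge1$, $s>0$, and $u\in\mathcal K\cap\mathcal A^s\cap H^{1+\delta}(\Omega)$ for some $\delta>0$. For every $N\ge2$ there are $\Lambda$ and $v\in\mathcal K_\Lambda$ with*
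$$\#\Lambda\lesssim N(\log N)^{n+4},\qquad\|u-v\|\lesssim N^{-s}(\log N)^{n+3}.$$
*In particular, $\sigma_N^+(u)\lesssim N^{-s}(\log N)^{(n+4)s+n+3}$. The constants may depend on $u$.*

*Proof.* We may assume that $\delta<1/2$ and that $N$ is large.

*Step 1: Thresholding.* Put $\eta=N^{-1/\tau}$, $\Lambda_0=\{\lambda:|u_\lambda|>\eta\}$ and $v_0=\sum_{\lambda\in\Lambda_0}u_\lambda\psi_\lambda$. By (3.4),
$$\#\Lambda_0\lesssim N,\qquad\|u-v_0\|\lesssim N^{-s}. \tag{5.1}$$
By (3.3), the levels in $\Lambda_0$ are $O(\log N)$. So by (3.1) there is $C_1$ such that, for every subsum $w$ of $v_0$, both $w/\omega$ and its piecewise gradient are bounded by $N^{C_1}$.

Using (3.3) again, we can choose $J\sim\log N$, at least as large as all levels in $\Lambda_0$, such that for all $Q\in\mathcal D_J$ and all these $w$,
$$\operatorname{osc}_Q(w/\omega)\le N^{-s}/4,\qquad e_Q:=2^J\|u-P_Ju\|_{L_2(Q)}\le\eta. \tag{5.2}$$
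We also have
$$\#\{Q\in\mathcal D_J:e_Q>y\}\lesssim y^{-\tau}\qquad(y>0). \tag{5.3}$$
Indeed, by (W.1), $e_Q^2\lesssim\sum u_\lambda^2$, summed over $|\lambda|>J$ with $R_\lambda\cap Q\ne\emptyset$. Each $\lambda$ occurs for boundedly many $Q$. The first estimate in (3.4) counts the cubes for which one of these coefficients exceeds $y$ in modulus. The second estimate and Chebyshev's inequality count the others.

*Step 2: Localization.* Divide $[0,1/2]$ into the intervals $I_i=[2^{-i-1},2^{-i}]$ for $1\le i<J$, and $I_J=[0,2^{-J}]$. Divide $[1/2,1]$ symmetrically. Taking products gives $(2J)^n$ boxes, each a union of cubes of $\mathcal D_J$. Fix such a box $R$, with indices $i_1,\dots,i_n$, and put
$$g(\ell)=\ell^{n/2-1}\prod_{k=1}^n\max\{2^{-i_k},\ell\}.$$
If $Q\in\mathcal D_j$ meets $R$ and $j_0\le j\le J$, then $\omega_Q\ell(Q)^{n/2-1}\sim g(\ell(Q))$. So (3.1) gives
$$|\psi_\lambda|\lesssim\omega/g(2^{-|\lambda|})\quad\text{on }R,\qquad|\lambda|\le J. \tag{5.4}$$

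Fix also $t\ge N^{-s}$. With a large constant $C_0$, define
$$E=\{x\in R:v_0(x)<-t\omega(x)\},\qquad y(\ell)=\frac{t\,g(\ell)}{C_0J}.$$
Call an index $\lambda$ with $|\lambda|\le J$ *tall* if $|u_\lambda|>y(2^{-|\lambda|})$. Call a cube $Q\in\mathcal D_J$ *tall* if $e_Q>y(2^{-J})$. By (5.4) and (W.2), for large $C_0$,
$$\sum_{|\lambda|\le J,\ \lambda\text{ not tall}}|u_\lambda\psi_\lambda|\le t\omega/8\qquad\text{on }R. \tag{5.5}$$

Let $h$ be the largest of the numbers $2^{-j}$, $j_0\le j\le J$, with $y(h)\le\eta$. Put $h=0$ if there is none. Let $\Gamma$ be the set of tall indices with $2^{-|\lambda|}>h$. By the choice of $h$, we have $\Gamma\subset\Lambda_0$. Put
$$w=\sum_{\lambda\in\Gamma}u_\lambda\psi_\lambda,\qquad F=\{x\in R:w(x)<-t\omega(x)/2\}.$$
Then (5.5) implies
$$E\subset F\cup\bigcup\{R_\lambda:\lambda\in\Lambda_0,\ 2^{-|\lambda|}\le h\}. \tag{5.6}$$

*Step 3: The assumptions of Lemma 5.1.* The *cubes of $\lambda$* are the boundedly many cubes of $\mathcal D_{|\lambda|}$ on which $\psi_\lambda$ is active. Let $\mathcal B$ consist of the cubes of all $\lambda\in\Gamma$. Let $\mathcal S$ consist of the cubes of the other tall indices, together with the tall cubes of $\mathcal D_J$.

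We claim that $\mathcal S$ covers $F$. Let $x\in F$, and choose $Q\in\mathcal D_J$ with $x\in Q\subset R$. By (5.2), $w\le-t\omega/4$ on $Q$. If $\psi_\lambda$ is active on $Q$ for some tall $\lambda\notin\Gamma$, then $Q$ lies in a cube of $\mathcal S$. Otherwise (5.5) gives $P_Ju\le-t\omega/8$ on $Q$. Since $u\ge0$, it follows that
$$e_Q\ge2^J\|t\omega/8\|_{L_2(Q)}\gtrsim t\,g(2^{-J}).$$
So $Q$ is tall if $C_0$ is large, and the claim follows.

If $h=0$, then $\mathcal S$ is empty by (5.2), and so are $F$ and $E$. Assume from now on that $h>0$.

Let $L$ be a flat that meets exactly $B$ cubes of $\mathcal B$. If $B=0$, then $w=0$ on $L\cap\overline\Omega$ and $F\cap L$ is empty. Otherwise, take the coarsest dyadic partition of $\overline\Omega$ in which each of these $B$ cubes is a union of cells. It has $O(JB)$ cells.

Let $T$ be a cell and $\lambda\in\Gamma$. If $\ell(T)\le2^{-|\lambda|}$, then $\psi_\lambda$ is a polynomial on $T$. Otherwise $T$ contains no cube of $\lambda$ that meets $L$, and so $\psi_\lambda=0$ on $T\cap L$. Hence $w$ agrees on $T\cap L$ with a polynomial of bounded degree. By (SA), $F\cap L\cap T$ has boundedly many components. Thus $F\cap L$ has $O(JB)$ components, and Lemma 5.1 applies with $Z\sim J$.

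*Step 4: Counting.* We show that $E$ meets $O(J^2N)$ dyadic cubes of side $h$. This is trivial if $h=2^{-j_0}$. Otherwise $y(2h)>\eta$, and so $y(h)\gtrsim\eta$.

The function $\log g$ is convex as a function of $\log\ell$. A supporting line at $\ell=h$ gives $\kappa\in\mathbb R$ with
$$y(\ell)^\tau\ge y(h)^\tau(\ell/h)^\kappa\qquad\text{for all }\ell>0.$$
By (3.4) and (5.3), the number of cubes of side $\ell$ in $\mathcal B\cup\mathcal S$ is therefore
$$\lesssim y(\ell)^{-\tau}\lesssim N(\ell/h)^{-\kappa}.$$
There are at most $J$ different sides. By Lemma 5.1, $F$ meets $O(J^2N)$ cubes of side $h$. By (5.6) and (5.1), so does $E$.

*Step 5: Correction.* Put $z_{t,R}=Ct\sum_Q\omega_Q\chi_Q\in\mathcal K$, where $Q$ runs over the dyadic cubes of side $h$ that meet $E$. The sum is zero if $E$ is empty. By (3.2), a suitable constant $C$ gives $z_{t,R}\ge2t\omega$ on $E$. The supports of these $\chi_Q$ have bounded overlap, and $t\,g(h)\le C_0J\eta$. Hence
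$$\|z_{t,R}\|\lesssim(J^2N)^{1/2}\,t\,g(h)\lesssim J^2N^{1/2}\eta=J^2N^{-s}.$$
By Lemma 3.1, $z_{t,R}$ has $O(J^3N)$ nonzero wavelet coefficients.

By (3.2), we can fix $b_0\in S_{j_0}$ with $b_0\ge\omega$. Define
$$v=v_0+N^{-s}b_0+\sum_{t,R}z_{t,R},$$
where $R$ runs over all boxes and $t$ over the numbers $2^iN^{-s}\le N^{C_1}$, $i\ge0$. At each point of $\Omega$, the value of $-v_0/\omega$ is at most $N^{-s}$ or lies in $(t,2t]$ for one of these $t$. Therefore $v\ge0$. There are $O(J^{n+1})$ pairs $(t,R)$, and the two estimates follow. □

Together with (2.4), this shows that the exponent in Theorem 4.2 is sharp for $n\ge3$.

**Corollary 5.3.** *Let $n\ge1$ and $f\in V^*$. If the solution $u$ belongs to $\mathcal A^s\cap H^{1+\delta}(\Omega)$ for some $\delta>0$, then*
$$\gamma_N(f)\lesssim N^{-s/2}(\log N)^{((n+4)s+n+3)/2}\qquad(N\ge2).$$

**Remark 5.4.** In [14, Remarks 4.1 and 6.12] the error is estimated through the energy $\Pi(v)=\frac12\|v\|^2-\langle f,v\rangle$. For $v\in\mathcal K_\Lambda$ we have
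$$\Pi(v)-\Pi(u)\ge\Pi(u_\Lambda)-\Pi(u)\ge\tfrac12\|u-u_\Lambda\|^2.$$
Take $n\ge3$, and $f$ and $N$ as in (4.3) with $\rho=s/2$. Then $(\Pi(v)-\Pi(u))^{1/2}\gtrsim\xi_NN^{-s/2}$ for every admissible $N$-term sum $v$. By Theorem 5.2, some of these sums have error $N^{-s}$ up to logarithms. So the energy can overestimate the error by a power of $N$.

### 5.3. One dimension

For $n=1$ the contact set can be resolved at logarithmic cost. We first use free knots, as is common in shape preserving approximation [11], and then return to dyadic knots.

**Proposition 5.5.** *Let $n=1$ and $f\in V^*$. If the solution $u$ belongs to $\mathcal A^s\cap H^{1+\delta}(\Omega)$ for some $\delta>0$, then $\gamma_N(f)\lesssim N^{-s}(\log N)^s$ for $N\ge2$.*

*Proof.* The function $u$ is continuous, and $u'\in L_p$ for some $p>2$. By (2.2), $\mu$ is a nonnegative measure on $(0,1)$ supported in $\{u=0\}$, and it acts on $\mathcal K$ by integration.

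Take $v_0$ from (5.1). Divide $[0,1]$ into $O(N)$ closed intervals on which $v_0$ is a monotone polynomial. In each interval that contains zeros of $u$, insert the first and the last of them as further knots. On each resulting interval $I$, either $u$ vanishes at both endpoints or it has no interior zero.

On $I$, let $\tilde u=c_1v_0+c_2$ interpolate $u$ at the endpoints. If $v_0$ is constant on $I$, use linear interpolation instead. Then $\tilde u$ is monotone on each $I$. So $\tilde u\in\mathcal K$, it vanishes on $\{u=0\}$, and $\langle\mu,\tilde u\rangle=0$. As $v_0'$ is a polynomial of constant sign on $I$, we have $|v_0'|\lesssim|I|^{-1}|\int_Iv_0'|$ there. It follows that
$$|\tilde u'-v_0'|\lesssim|I|^{-1}\int_I|u'-v_0'|,\qquad|\tilde u'|\lesssim|I|^{-1}\int_I|u'|\qquad\text{on }I.$$
Hence $\|u-\tilde u\|\lesssim N^{-s}$ and $\|\tilde u'\|_{L_p}\lesssim1$.

Next we define $v=\sum c_\varphi\varphi\in S_J$ through its B-spline coefficients. Call $\varphi$ *singular* if its support contains a knot of $\tilde u$, including $0$ and $1$. In that case, let $c_\varphi$ be the value of $\tilde u$ at one such knot. Otherwise, let $c_\varphi$ be the B-spline coefficient of the polynomial that equals $\tilde u$ on $\operatorname{supp}\varphi$. Replace this coefficient by its positive part if $\varphi$ and a singular B-spline are active on a common cell.

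On a cell where a singular B-spline is active, all active coefficients are nonnegative. On every other cell, $v\ge\tilde u$. Thus $v\in\mathcal K$.

We have $v=\tilde u$ except on $O(N)$ cells $Q\in\mathcal D_J$. Let $Q^*$ be a fixed, sufficiently large dilate of such a cell, intersected with $[0,1]$. For $x\in Q$, the active coefficients satisfy $|c_\varphi-\tilde u(x)|\lesssim\int_{Q^*}|\tilde u'|$. This also holds for an omitted boundary B-spline with coefficient zero. The partition of unity then gives $\|v'\|_{L_2(Q)}\lesssim\|\tilde u'\|_{L_2(Q^*)}$. By Hölder's inequality, for a suitable $J\sim\log N$,
$$\|v-\tilde u\|\lesssim(N2^{-J})^{1/2-1/p}\le N^{-2s}.$$
So $\|u-v\|\lesssim N^{-s}$ and $\langle\mu,v\rangle=\langle\mu,v-\tilde u\rangle\lesssim N^{-2s}$.

Finally, $v$ has $O(N)$ breakpoints. Let $|\lambda|>j_0$. If $R_\lambda$ avoids the breakpoints and the boundary cells of level $|\lambda|-1$, then $v$ agrees on $R_\lambda$ with an element of $S_{|\lambda|-1}$, and $v_\lambda=0$. Thus $v$ has $O(N\log N)$ nonzero wavelet coefficients. The first inequality in (2.4) completes the proof. □

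## 6. The Role of Sobolev Regularity

The assumption $u\in H^{1+\delta}$ keeps the relevant levels below $C\log N$. We now show that it cannot be omitted. In this section $n\ge1$ is arbitrary and, as in [14], we assume:

**(W.3)** $\int_\Omega\psi_\lambda=0$ for $|\lambda|>j_0$.

The key fact is that a nonnegative sum of few wavelets cannot concentrate, however high their levels are.

**Lemma 6.1.** *Assume (W.3). If $\#\Lambda\le N$, $N\ge1$ and $v\in\mathcal K_\Lambda$, then $v\le e^{CN}\|v\|_{L_1}\,\omega$, where $C$ depends only on $\Psi$.*

*Proof.* Fix a small $c_0<1/2$. Call a level $i\ge j_0$ *good* if
$$\sum_{\lambda\in\Lambda,\ |\lambda|>i}2^{i-|\lambda|}\le c_0,$$
and *bad* otherwise. Summing over $i$ shows that there are at most $N/c_0$ bad levels. Put
$$m_i=\sup_\Omega\frac{|P_iv|}{\omega},\qquad a_i=\max_{Q\in\mathcal D_i}\frac1{\omega_Q|Q|}\int_Qv.$$
Since $v\ge0$, we have $a_{j_0}\lesssim\|v\|_{L_1}$ and $a_{i+1}\lesssim a_i$.

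We claim that $m_i\sim a_i$ for good $i$. Let $U$ be the union of the cubes $R_\lambda$ with $\lambda\in\Lambda$, $|\lambda|>i$. Their diameters sum to $O(c_02^{-i})$, and $P_iv=v$ outside $U$. For $Q\in\mathcal D_i$,
$$|Q|\,\|P_iv\|_{L_\infty(Q)}\lesssim\int_Q|P_iv|\le\int_Qv+|U|\,\|P_iv\|_{L_\infty(Q)}.$$
For small $c_0$ the last term is absorbed, and (3.1) gives $m_i\lesssim a_i$.

Conversely, let $G$ be the union of $Q$ and the components of $U$ that meet $Q$, intersected with $\overline\Omega$. For small $c_0$, it lies in the threefold dilate of $Q$. Each wavelet in $v-P_iv$ is supported in $G$ or vanishes on $G$. By (W.3),
$$\int_Qv\le\int_Gv=\int_GP_iv\lesssim m_i\,\omega_Q|Q|.$$
This proves the claim.

Let $i<i'$ be consecutive good levels. If $i'=i+1$, then $\Lambda$ has no index on level $i'$, because $c_0<1/2$. Hence $m_{i'}=m_i$. Otherwise the claim gives $m_{i'}\le C^{i'-i}m_i$, and $i'-i$ is at most twice the number of bad levels in between. The first good level $i_1$ is at most $j_0+N/c_0$, so $m_{i_1}\le e^{CN}\|v\|_{L_1}$. All large levels $i$ are good and satisfy $P_iv=v$. Multiplying the estimates proves the lemma. □

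**Theorem 6.2.** *Assume (W.3), and let $\xi_N>0$ tend to zero. There is $u\in\mathcal K$ with $\sigma_N(u)\lesssim e^{-c\sqrt N}$ for some $c>0$, but $\sigma_N^+(u)\ge\xi_N$ for all large $N$. This $u$ solves (2.1) for $f=Au$.*

*Proof.* Put $Q_j=[0,2^{-j}]^n$ and $\phi_j=2^{j(n/2-1)}\chi_{Q_j}$. Then $\|\phi_j\|\lesssim1$ and $\|\phi_j\|_{L_2}\sim\|\phi_j\|_{L_2(Q_j)}\sim2^{-j}$. By Lemma 3.1, $\phi_j$ has boundedly many coefficients on each level $i\le j$, of size $\lesssim2^{i-j}$. So $\sigma_N(\phi_j)\lesssim e^{-cN}$ uniformly in $j$.

For any levels $j_k$, the function $u=\sum_{k\ge1}2^{-k}\phi_{j_k}\in\mathcal K$ satisfies $\|u\|\lesssim1$. Keeping $\lfloor\sqrt N\rfloor$ coefficients from each of its first $\lfloor\sqrt N\rfloor$ terms gives the bound for $\sigma_N(u)$.

Let $v\in\mathcal K_\Lambda$ with $\#\Lambda\le N$. Since $0\in\mathcal K_\Lambda$, it suffices to consider $\|u-v\|\le\|u\|$. Lemma 6.1 then gives $v\lesssim e^{CN}2^{-j}$ on $Q_j$. As $u-v$ vanishes on a face of $Q_{j_k}$, and $u\ge2^{-k}\phi_{j_k}$, Friedrichs' inequality yields
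$$\|u-v\|\ge c'\,2^{j_k}\|u-v\|_{L_2(Q_{j_k})}\ge c_12^{-k}-C_2e^{CN}2^{-nj_k/2}, \tag{6.1}$$
with constants independent of the levels $j_k$.

Choose strictly increasing $N_k$ such that $\xi_N\le c_12^{-k-1}$ for $N\ge N_k$. Then choose $j_k$ so large that the last term in (6.1) is at most $c_12^{-k-1}$ for $N\le N_{k+1}$. This gives $\sigma_N^+(u)\ge\xi_N$ for $N_k\le N\le N_{k+1}$. □

**Remark 6.3.** The same argument shows that $\sigma_N^+(\phi_j)\ge c$ for $N\le cj$ and large $j$, with some $c>0$. The coefficient vector of $\phi_j$ is finite, admissible and bounded in every $\ell_\tau$ uniformly in $j$. So no projection routine with admissible output can have a support bound that depends only on the tolerance and on the $N$-term quasi-norm of its input. For the bases considered here, the bound in [14, Lemma 6.4] must therefore involve more information, such as a tree approximation norm or the finest level.

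## 7. Conclusions and Outlook

In dimension $n\ge3$, for solutions in $\mathcal A^s\cap H^{1+\delta}$ and right-hand sides in $H^{-1}$, the worst-case exponent of wavelet Galerkin approximation is $s/2$, even with optimally chosen index sets. Admissible approximation alone retains the exponent $s$. A method that is to match the best $N$-term rate for all such data thus cannot always return the Galerkin solution on its active set.

Several questions remain open. We have not determined the exponent for $n=2$, and we prove no loss there for $s\le1/2$. We do not know whether the exponents in Theorem 4.3 are sharp, or whether (4.3) can hold for all large $N$. We have not optimized the logarithmic factors in Theorem 5.2. Finally, that theorem uses the exact solution, and we have not shown how to compute its approximations efficiently from the data.
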